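# Strategyproof Regression Is Nearly Minimax for Every Public Feature Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in which the features are public and each label is reported by an agent who wants their own prediction to be accurate. Least squares can be manipulated in this setting, while least absolute deviations ($L_1$-ERM) is group strategyproof. Chen, Podimata, Procaccia and Shah (2018) asked how efficient strategyproof regression can be when the data follow a statistical model.

We determine the worst-case risk of $L_1$-ERM under Gaussian noise, with no assumption on the features. With $d$ parameters and noise variance $\sigma^2$, its expected total squared prediction error is $O(\sigma^2d\log d)$ for every feature matrix and every number of agents. For some feature matrices it is $\Omega(\sigma^2d\log d)$, however ties are broken. The minimax risk without incentives is $\sigma^2d$, so group strategyproofness never costs more than a logarithmic factor. The proof analyzes a noisy copy of the estimator, with noise that is isotropic after conditioning by the public features.

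## 1 Introduction

Training labels are often supplied by people who are affected by the trained model. A store manager who reports demand, for example, also receives stock according to the fitted forecast. A regression mechanism is *strategyproof* if no such agent can improve their own prediction by misreporting. In the standard model, the features are public and only the labels are private (Dekel et al., 2010).

Chen et al. (2018) left two questions about the cost of strategyproofness. The first asks for the best approximation to the residual sum of squares on worst-case labels. Huang et al. (2026) recently showed that it is $d+1$. The second asks about efficiency when the data are stochastic.

Existing results answer the second question only partly. An approximation ratio controls a residual sum of order $n$, whereas the statistical error should be of order $d$. Classical theory shows that $L_1$-ERM loses a factor $\pi/2$ under Gaussian noise, but it assumes that no observation has much leverage. Rare categories and sample sizes close to $d$ both violate this assumption. For arbitrary features, the best bound we know from earlier methods is $O(\sigma^2d^2)$.

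This leads to the following question:

> *Can a strategyproof mechanism approach the statistical accuracy of least squares on every public feature matrix?*

We show that it can. The difficulty is that the absolute loss grows only linearly. Standard localization bounds the sum of the large prediction errors by $O(\sigma d)$, but it allows that whole amount to fall on one agent.

To control large errors, we use an idea from label-private learning. Jiang, Krichene and Mayoraz (2026) condition the public features by $\widehat C=(X^\top X)^{-1/2}$ before adding isotropic Gaussian noise. In this geometry, parameter distance equals prediction distance, and the noise seen by an agent is proportional to the square root of their leverage.

We apply this noise to the output of $L_1$-ERM, in the analysis only. The noisy copy carries little information about the labels, yet it still locates the large errors. Knowing these locations would allow a large reduction of the optimal absolute loss. We show that so little information cannot produce such a reduction.

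Our contributions are as follows:

1. We prove that $L_1$-ERM has risk $O(\sigma^2d\log d)$ on every feature matrix (Theorem 4.2).
2. We prove a matching lower bound for every tie-breaking rule (Theorem 4.3).
3. We deduce that the minimax risk of strategyproof regression is between $\sigma^2d$ and $O(\sigma^2d\log d)$ on every feature matrix (Corollary 4.4).

The rate for $L_1$-ERM is tight up to constants. We do not determine whether another strategyproof mechanism can always avoid the logarithm.

## 2 Related Work

**Strategyproof Regression.** Dekel et al. (2010) proved that $L_1$-ERM is group strategyproof under a suitable tie-breaking rule. Chen et al. (2018) extended this to weighted losses. Huang et al. (2026) attain the optimal worst-case approximation ratio by weighting each agent with the square root of their leverage. Their mechanism has unbounded statistical risk even for $d=1$ (Section 4.1). The one-agent structure in Lemma 4.5 is a version of the generalized median form of Moulin (1980).

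**Least Absolute Deviations.** The fixed-dimensional asymptotics go back to Bassett and Koenker (1978). Results for growing dimension assume regular features (He and Shao, 2000), random features (El Karoui et al., 2013), or a well-spread column space (d'Orsi et al., 2021, for the Huber loss). Madrid Padilla and Chatterjee (2022) analyze quantile estimators in the weaker loss $\sum_i\min(v_i^2,|v_i|)$, where $v$ is the vector of prediction errors. Our Lemma A.1 is a bound of that kind. It gives $O(d)$ in that loss, and hence $O(d^2)$ in squared loss.

**Public Features and Information.** The conditioning matrix is that of Jiang et al. (2026). Bounding selection bias through mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). Neu et al. (2021) also use Gaussian perturbations that exist only in the analysis. We combine these ideas with Huber smoothing and a Lindeberg-type replacement argument.

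## 3 Preliminaries

**Problem Formulation.** The public feature matrix $X\in\mathbb R^{n\times d}$ has rank $d$ and rows $x_i^\top$. An intercept counts as one column. Agent $i$ holds the label
$$y_i=x_i^\top\theta^*+\sigma\xi_i,\qquad \xi\sim\mathcal N(0,I_n).$$
The normalized risk of an estimator is
$$\mathcal R(\hat\theta;X)=\sup_{\theta^*,\,\sigma>0}\ \sigma^{-2}\,\mathbb E\|X(\hat\theta-\theta^*)\|^2 .$$
Least squares has risk $d$, which is minimax for every $X$.

An *$L_1$-ERM estimator* is any measurable choice of a minimizer of $\|y-X\theta\|_1$. Let $L$ be the column space of $X$. The normalized error $v=X(\hat\theta-\theta^*)/\sigma$ then minimizes $\|\xi-v\|_1$ over $L$.

**Incentives.** Agent $i$ has single-peaked preferences over $x_i^\top\hat\theta$, with peak $y_i$.

**Definition 3.1.** A mechanism is *group strategyproof* if no coalition can misreport so that all its members are weakly better off and one is strictly better off, whatever the other agents report.

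$L_1$-ERM is group strategyproof when ties are broken by minimizing a fixed strictly convex function (Dekel et al., 2010; Chen et al., 2018, Theorem 1).

**Notation.** We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. Let $\gamma,\varphi,\Phi$ be the standard Gaussian measure, density and distribution function. Mutual information is denoted $I(\cdot\,;\cdot)$, and $v_U$ is the restriction of $v$ to $U\subseteq[n]$.

The leverage of agent $i$ is $h_i=\|\widehat Cx_i\|^2$. It satisfies $h_i\le1$, $\sum_ih_i=d$, and $v_i^2\le h_i\|v\|^2$ for $v\in L$. Set
$$\Lambda=\log(ed),\qquad \epsilon=\Lambda^{-18},\qquad H=\{i:h_i>\epsilon\},$$
so that $|H|\le d/\epsilon$.

## 4 Conditioned Release: Bounding the Risk with Public Features

Algorithm 1 is the device used in our analysis. The mechanism itself remains deterministic.

> **Algorithm 1: Conditioned release**
>
> **Input:** a vector $v=v(\xi)\in L$ and a noise scale $\rho>0$.
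>
> 1. Compute $\widehat C=(X^\top X)^{-1/2}$.
> 2. Draw an independent $g\sim\mathcal N(0,I_d)$.
> 3. Return $\tilde v=v+\rho X\widehat Cg$.

**Lemma 4.1.** *The output satisfies $\tilde v_i-v_i\sim\mathcal N(0,\rho^2h_i)$ and $I(\tilde v;\xi)\le\mathbb E\|v\|^2/(2\rho^2)$.*

*Proof.* The first claim follows from the definition of $h_i$. The columns of $X\widehat C$ form an orthonormal basis of $L$. In this basis, given $\xi$, the output is Gaussian with covariance $\rho^2I_d$ and a mean of norm $\|v\|$. The mutual information is at most the expected KL divergence of this law from $\mathcal N(0,\rho^2I_d)$. ∎

### 4.1 Risk Guarantees

We first state the upper bound (proof in Appendices A–D) and the lower bound (proof in Appendix E).

**Theorem 4.2 (Upper bound).** *For every $n\ge d\ge1$, every $X$ of rank $d$, and every $L_1$-ERM estimator,*
$$\mathcal R(\hat\theta;X)\lesssim d\log(ed).$$

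**Theorem 4.3 (Lower bound).** *For every $d\ge1$ there is a matrix $X$ of rank $d$, with $n\le2d$, on which every $L_1$-ERM estimator satisfies*
$$\mathcal R(\hat\theta;X)\gtrsim d\log(ed).$$

**Corollary 4.4.** *For every $X$, a deterministic group strategyproof mechanism has risk within a factor $O(\log(ed))$ of the unrestricted minimax risk. It needs no knowledge of $\sigma$ and no bound on $\theta^*$.*

**Comparison.** No such guarantee holds for the leverage-weighted mechanism of Huang et al. (2026), which was designed for a different objective. Take $d=1$, $\theta^*=0$ and $\sigma=1$, with features $x_0=n^{1/3}$ and $x_1=\dots=x_n=1$. That mechanism minimizes $\sum_ix_i^2|\theta-\xi_i/x_i|$. When $\xi_0\ge1$, the slope of this objective at $\theta=n^{-1/3}/2$ is
$$-n^{2/3}+\sum_{i=1}^n\operatorname{sign}(\theta-\xi_i).$$
The sum has mean at most $0.4n^{2/3}$ and variance at most $n$. So $\hat\theta\ge n^{-1/3}/2$ with constant probability, and the risk is $\Omega(n^{1/3})$. Theorem 4.2 gives $O(1)$ for unweighted $L_1$-ERM.

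### 4.2 Shifts with Little Information

For $0\le\eta\le\epsilon$, we smooth the losses of the agents in $H$. Put $\eta_i=\eta\mathbf 1\{i\in H\}$, so that $\sum_i\eta_i\le d$. Define $\ell_i(x)=\max_{|s|\le1}(sx-\eta_is^2/2)$ and $K=L^\perp\cap[-1,1]^n$. Convex duality gives
$$N_\eta(\xi):=\min_{v\in L}\sum_i\ell_i(\xi_i-v_i)=\max_{s\in K}\Big(\langle s,\xi\rangle-\frac\eta2\|s_H\|^2\Big).\tag{1}$$
Optimal pairs satisfy $s_i\in\partial\ell_i(\xi_i-v_i)$. The case $\eta=0$ is $L_1$-ERM. Let $\bar v$ and $s$ be the lexicographically smallest primal and dual solutions.

**Lemma 4.5 (One agent).** *There are $a_i\le b_i$ in $[-\infty,\infty]$, depending only on $\xi_{-i}$, such that*
$$\bar v_i=\operatorname{clip}(\xi_i;a_i,b_i)-\eta_is_i,$$
*with $s_i=1$ when $\xi_i>b_i$ and $s_i=-1$ when $\xi_i<a_i$. Let $\kappa_i=\gamma((a_i,b_i))$, and let $\omega_i$ be the variance of $\operatorname{clip}(\xi_i;a_i,b_i)$ given $\xi_{-i}$. Then $\omega_i\le\kappa_i$ and $\sum_i\mathbb E\kappa_i\le2d$.*

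The next lemma limits how far a data-dependent shift of the labels can reduce the optimal loss.

**Lemma 4.6 (Decoupling).** *Let $z\in\mathbb R^n$ take finitely many values and have any joint distribution with $\xi$. Put $m=\mathbb E\|z\|_1$ and $I=I(z;\xi)$. For every $u_0\in(0,1)$,*
$$\mathbb E[N_\eta(\xi)-N_\eta(\xi-z)]\lesssim u_0(d+m)+I+\sqrt{I\big(m\log(1/u_0)+V\big)}.$$
*Here one may take either (a) $V=d$, or, if $\eta>0$, (b) $V=m/\eta+\sum_{i\notin H}\mathbb E\omega_i$.*

### 4.3 Low and High Leverage

Two applications of Algorithm 1 handle the agents outside $H$. The first bounds their errors. The second shows that their own labels have little effect on their predictions.

**Lemma 4.7.** *For $0\le\eta\le\epsilon$, every measurable minimizer $v$ in (1) satisfies $\mathbb E\|v\|^2\lesssim d\Lambda^4$ and $\mathbb E\|v_{H^c}\|^2\lesssim d\Lambda$.*

**Lemma 4.8.** *For $0\le\eta\le\epsilon$, we have $\sum_{i\notin H}\mathbb E\omega_i\lesssim d/\Lambda$.*

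The set $H$ is small enough that we can simply list its agents with large errors. Each entry of the list costs $O(\Lambda)$ information, and there are $O(\Lambda)$ scales of error. The following inequality telescopes across scales, so that we pay only one of these factors.

**Lemma 4.9 (Telescoping).** *Let $P_\eta=(N_0(\xi)-N_\eta(\xi))/\eta$. Then $P_\eta$ is nonincreasing in $\eta$, and*
$$|H|/2-d\le\mathbb EP_\eta\le|H|/2\qquad(0<\eta\le\epsilon).$$
*Let $e=\xi-v$ be an $L_1$-ERM residual, and let $z_i=\lambda_ie_i$ with $\lambda_i\in[0,1/2]$. For $0<\eta\le\epsilon/2$,*
$$N_\eta(\xi)-N_\eta(\xi-z)\ge\|z\|_1-\eta(P_\eta-P_{2\eta}).$$

## 5 Conclusion

Over all feature matrices, the worst-case risk of $L_1$-ERM is $\Theta(\log d)$ times that of least squares. Thus strategyproofness costs at most a logarithmic factor under Gaussian noise, although it costs a factor $d+1$ on worst-case labels. It remains open whether weights chosen from the public features can always remove the logarithm.

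## References

- G. Bassett and R. Koenker. Asymptotic theory of least absolute error regression. *JASA*, 1978.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Chen, C. Podimata, A. D. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.
- O. Dekel, F. Fischer and A. D. Procaccia. Incentive compatible regression learning. *JCSS*, 2010.
- T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.
- N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- X. He and Q.-M. Shao. On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 2000.
- Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.
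- S. Jiang, W. Krichene and N. Mayoraz. Private learning with public feature conditioning. *ICML*, 2026. arXiv:2606.18773.
- O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. *Biometrika*, 2022.
- H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.
- G. Neu, G. K. Dziugaite, M. Haghifam and D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## Appendix A. Localization and the One-Agent Structure

We use the following standard Gaussian facts. For the first three, see Boucheron et al. (2013).

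- **Transport.** If $f$ is $l$-Lipschitz, then $\mathbb E_\nu f-\mathbb E_\gamma f\le l\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$, in any dimension.
- **Poincaré.** $\operatorname{Var}_\gamma f\le\mathbb E_\gamma(f')^2$.
- **Isoperimetry.** The $r$-neighborhood of a set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma(A))+r)$.
- **Hoeffding's identity.** $\operatorname{Var}_\gamma f=2\iint_{x'<x}f'(x')f'(x)\Phi(x')(1-\Phi(x))\,dx'\,dx$.

Let $q(x)=\mathbb E|\xi_1-x|-\mathbb E|\xi_1|$. This function is even and convex, with $q''=2\varphi$, so $q(x)\asymp\min(x^2,|x|)$. For vectors, write $q(v)=\sum_iq(v_i)$. For $U\subseteq[n]$, define
$$Z_U(v)=\sum_{i\in U}\big(q(v_i)-|\xi_i-v_i|+|\xi_i|\big),\qquad W_U=\sup_{v\in L}\big(Z_U(v)-q(v_U)/2\big).$$

**Lemma A.1.** *There are universal $c,C>0$ such that $\Pr(W_U>u)\lesssim e^{-cu}$ for $u\ge Cd$.*

*Proof.* By restricting $L$ to $U$, we may assume $U=[n]$ and $\dim L\le d$. The function $y\mapsto|y-x|-|y-x'|$ is $2$-Lipschitz and bounded by $|x-x'|$. Hence the centered process $Z_U$ has subgaussian increments for the metric
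$$\varrho(v,v')^2=\sum_i\min(|v_i-v_i'|,1)^2\lesssim q(v-v').$$

The set $B_r=\{v\in L:q(v)\le r\}$ is a symmetric convex body in $L$. For $\alpha\le1$, it is covered by $(3/\alpha)^d$ translates of $\alpha B_r$, and $q\le\alpha r$ on $\alpha B_r$. Its $\varrho$-diameter is therefore $O(\sqrt r)$ and its entropy integral is $O(\sqrt{dr})$.

Dudley's inequality bounds the supremum by a constant times the sum of the entropy integral and $x$ times the diameter, with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 8.1.6). For $r\ge Cd$, this gives $\sup_{B_r}Z_U\le r/4$ with probability at least $1-2e^{-cr}$. If this holds for all $r=2^ju$ with $j\ge0$, then $W_U\le u$. A union bound finishes the proof. ∎

**Consequences.** Each $\ell_i$ is $1$-Lipschitz, and $0\le|x|-\ell_i(x)\le\eta_i/2$. So any minimizer $v^z$ for $N_\eta(\xi-z)$ has $\|\xi-v^z\|_1\le\|\xi\|_1+2\|z\|_1+d$. Therefore
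$$q(v^z)\le2W_{[n]}+4\|z\|_1+2d.\tag{2}$$

Take $z=0$, and let $k_U(t)=\mathbb E\,\#\{i\in U:|v_i|>t\}$. Since $\|v\|\lesssim1+q(v)$,
$$\mathbb E\|v\|^4\lesssim d^4,\qquad t\,k_U(t)\lesssim d\quad(t\ge1).\tag{3}$$
Also, $\mathbb E[\|v\|^2;\|v\|>C_0d]\lesssim1$ for a suitable constant $C_0$.

Let $\mathcal T$ be the set of powers of two in $[\Lambda,C_0d]$. Then $|\mathcal T|\lesssim\Lambda$ and $\sum_{t\in\mathcal T}t\lesssim d$. The coordinates with $|v_i|\le8\Lambda$ contribute $O(\Lambda q(v))$ to $\|v\|^2$. Hence
$$\mathbb E\|v_U\|^2\lesssim d\Lambda+\sum_{t\in\mathcal T}t^2k_U(4t).\tag{4}$$

**Proof of Lemma 4.5.** Fix $\xi_{-i}$. Suppose that $\xi_i-\bar v_i>\eta_i$ for some value of $\xi_i$, and put $b_i=\bar v_i+\eta_i$. Replacing $\xi_i$ by any $x>b_i$ changes the objective by a constant in a neighborhood of $\bar v$. By convexity, $\bar v$ remains the lexicographically smallest minimizer.

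The set of values with $\xi_i-\bar v_i>\eta_i$ is therefore an interval $(b_i,\infty)$, possibly empty. On it, $\bar v_i=b_i-\eta_i$ and $s_i=1$. Define $a_i$ symmetrically. Between $a_i$ and $b_i$, optimality gives $\xi_i-\bar v_i=\eta_is_i$. This proves the formula, and Poincaré gives $\omega_i\le\kappa_i$.

Let $\Pi$ be the orthogonal projection onto $L$. Lexicographic order is translation invariant, so $\bar v(\xi)=\Pi\xi+\bar v(\xi-\Pi\xi)$. Since $\Pi\xi$ and $\xi-\Pi\xi$ are independent, $\mathbb E\langle\xi,\bar v\rangle=d$. Gaussian integration by parts gives $\mathbb E[\xi_i\bar v_i]\ge\mathbb E\kappa_i-\eta_i$. Summing over $i$ yields $\sum_i\mathbb E\kappa_i\le2d$. ∎

By (3) and Lemma 4.5, Theorem 4.2 and Lemmas 4.7 and 4.8 hold when $d$ is bounded. In their proofs we assume that $d$ exceeds a large universal constant.

## Appendix B. Decoupling

**Lemma B.1.** *If $f:\mathbb R\to\mathbb R$ is $2$-Lipschitz and $J=\mathrm{KL}(\nu\|\gamma)$, then*
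$$\mathbb E_\nu f-\mathbb E_\gamma f\lesssim J+\sqrt{J\operatorname{Var}_\gamma f}.$$

*Proof.* Center $f$, and let $p=\gamma(|f|>1)\le\operatorname{Var}_\gamma f$. If $p\le1/2$, isoperimetry gives
$$\gamma(|f|>1+2r)\le\Phi(\Phi^{-1}(p)-r)\le pe^{-r^2/2}.$$
Thus $\mathbb E_\gamma[f^2e^{|f|};|f|>1]\lesssim p$. If $p>1/2$, the same bound follows from Gaussian concentration.

Hence $\log\mathbb E_\gamma e^{\lambda f}\lesssim\lambda^2\operatorname{Var}_\gamma f$ for $0<\lambda\le1$. Now use $\lambda\mathbb E_\nu f\le J+\log\mathbb E_\gamma e^{\lambda f}$ and optimize over $\lambda$. ∎

For a fixed shift $z$, let $D_z(\xi)=N_\eta(\xi)-N_\eta(\xi-z)$. Let $(\bar v,s)$ and $(\bar v^z,s^z)$ be the selected solutions at $\xi$ and $\xi-z$. Their residuals are $e=\xi-\bar v$ and $e^z=\xi-z-\bar v^z$. By (1), $\nabla D_z=s-s^z$ almost everywhere.

Put $Q_i=(s_i-s_i^z)(e_i-e_i^z)$. The optimality conditions and $s-s^z\perp L$ give
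$$Q_i\ge\eta_i(s_i-s_i^z)^2\ge0,\qquad\sum_iQ_i=\langle s-s^z,z\rangle\le2\|z\|_1.\tag{5}$$

**Lemma B.2.** *For fixed $z$ and $\xi_{-i}$, we have $\operatorname{Var}_{\xi_i}D_z\lesssim\mathbb E_{\xi_i}Q_i+\omega_i$.*

*Proof.* As a function of $x=\xi_i$, write $D_z=f_-+f_0+f_+$. The derivatives of the three terms are the restrictions of $s_i-s_i^z$ to $(-\infty,a_i)$, $(a_i,b_i)$ and $(b_i,\infty)$.

The term $f_0$ is a $2$-Lipschitz function of $\operatorname{clip}(x;a_i,b_i)$, so its variance is at most $4\omega_i$.

For $x>b_i$, we have $s_i=1$ and $e_i=x-b_i+\eta_i$. Moreover $f_+'=1-s_i^z\in[0,2]$, and $e_i^z\le\eta_i$ whenever $f_+'>0$. Hence $Q_i\ge(x-b_i)f_+'(x)$. Hoeffding's identity and $\Phi(1-\Phi)\lesssim\varphi$ give
$$\operatorname{Var}f_+\le4\int_{b_i}^\infty(x-b_i)f_+'(x)\Phi(x)(1-\Phi(x))\,dx\lesssim\mathbb E_{\xi_i}Q_i.$$
The term $f_-$ is symmetric. ∎

**Proof of Lemma 4.6.** Let $U=[n]$ in case (a) and $U=H^c$ in case (b). Let $\xi'$ be a standard Gaussian vector independent of $(\xi,z)$. Let $R_u$ contain each element of $U$ independently with probability $u$. Form $\xi^u$ by replacing the coordinates of $\xi$ in $R_u$ with those of $\xi'$.

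Each $\xi^u$ is standard Gaussian. The function $\psi(u)=\mathbb ED_z(\xi^u)$ is a polynomial, and we must bound $\psi(0)$.

*From $0$ to $u_0$.* Use $\bar v^z$ as a feasible point for $N_\eta(\xi^{u_0}-z)$. Since it is independent of $(R_{u_0},\xi')$,
$$
\begin{aligned}
\psi(0)-\psi(u_0)&=\mathbb E[N_\eta(\xi^{u_0}-z)-N_\eta(\xi-z)]\\
&\le u_0\,\mathbb E\sum_{i\in U}\big(\ell_i(\xi_i'-z_i-\bar v_i^z)-\ell_i(\xi_i-z_i-\bar v_i^z)\big)\\
&\le u_0\big(2m+d+\mathbb EZ_U(\bar v^z)\big)\lesssim u_0(d+m).
\end{aligned}
$$
The last step uses $Z_U(\bar v^z)\le W_U+q(\bar v^z)/2$, Lemma A.1 and (2).

*From $u_0$ to $1$.* Differentiating gives
$$-\psi'(u)=\sum_{i\in U}\mathbb E\big[D_z(\xi_i,\xi^u_{-i})-D_z(\xi_i',\xi^u_{-i})\big].$$
In the $i$th term, condition on $(z,R_u\setminus\{i\},\xi^u_{-i})$. Then $\xi_i'$ has law $\gamma$, and $\xi_i$ has some law $\nu_i$. Put $J(u)=\sum_{i\in U}\mathbb E\,\mathrm{KL}(\nu_i\|\gamma)$. The coordinates of $\xi$ are independent, so the chain rule gives
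$$J(u)=-\frac{d}{du}I\big(z;\xi_{[n]\setminus R_u}\mid R_u\big),\qquad\text{and hence}\qquad\int_0^1J(u)\,du\le I.$$

By (5),
$$u\sum_{i\in U}\mathbb EQ_i(\xi_i',\xi^u_{-i})\le\mathbb E\sum_iQ_i(\xi^u)\le2m.$$
The quantity $\omega_i$ does not involve $z$, so its mean is the same for every $u$. Write $V_U=\sum_{i\in U}\mathbb E\omega_i$. Lemmas B.1 and B.2, with Cauchy–Schwarz, give
$$-\psi'(u)\lesssim J(u)+\sqrt{J(u)(m/u+V_U)}.$$
Integrating and using Cauchy–Schwarz again,
$$\psi(u_0)-\psi(1)\lesssim I+\sqrt{I\big(m\log(1/u_0)+V_U\big)}.$$

*The endpoint.* The function $z\mapsto\mathbb E_{\xi'}N_\eta(\xi'-z)$ is convex and even, so $\mathbb ED_z(\xi')\le0$. In case (a) this says $\psi(1)\le0$, and Lemma 4.5 gives $V_U\le2d$.

In case (b), (5) shows that $D_z$ is $\sqrt{2\|z\|_1/\eta}$-Lipschitz in $\xi_H$. Apply the transport inequality conditionally on $(z,\xi'_U)$, and then Cauchy–Schwarz. This gives $\psi(1)\le2\sqrt{mI/\eta}$.

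Adding the three bounds proves the lemma. ∎

## Appendix C. Agents with Low Leverage

**Proof of Lemma 4.7.** Let $R=\mathbb E\|v\|^2$, which is finite by (3). Fix $\alpha\in\{\epsilon,1\}$, let $U=\{i:h_i\le\alpha\}$, and fix $t\in\mathcal T$. Run Algorithm 1 with $\rho^2=t^2/(8\alpha\Lambda)$, and set
$$z_i=-t\operatorname{sign}(\tilde v_i)\,\mathbf 1\{i\in U,\ |\tilde v_i|>3t\}.$$
Lemma 4.1 and data processing give $I=I(z;\xi)\le4\alpha\Lambda R/t^2$.

Call $i\in U$ *bad* if $|\tilde v_i-v_i|>t$, or if both $|v_i|>t$ and $|\xi_i|>t-1$. An index with $h_i=0$ is never bad. Otherwise, the first event has probability at most
$$2e^{-4\Lambda\alpha/h_i}\le2(h_i/\alpha)e^{-4\Lambda}.$$
By $v_i^2\le h_i\|v\|^2$, Cauchy–Schwarz and (3), the second has probability at most
$$h_i\,\mathbb E\big[\|v\|^2;|\xi_i|>t-1\big]\lesssim h_id^2e^{-(\Lambda-1)^2/4}.$$
Since $\sum_ih_i=d$, the expected number of bad indices is $O(1/d)$, which is $O(1/t)$. So $m=\mathbb E\|z\|_1$ satisfies
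$$t\,k_U(4t)-O(1)\le m\le t\,k_U(2t)+O(1)\lesssim d.$$

Suppose $z_i\ne0$ and $i$ is not bad. Then $e_i=\xi_i-v_i$ has the sign of $z_i$, and $|e_i|>t+1$. Hence $\ell_i(e_i-z_i)=\ell_i(e_i)-t$. A bad index raises the loss by at most $t$. Using $v$ as a feasible point gives
$$\mathbb E[N_\eta(\xi)-N_\eta(\xi-z)]\ge m-O(1).$$

Lemma 4.6(a), with $u_0=e^{-\Lambda}$, now yields $m\lesssim1+I+\sqrt{Id\Lambda}$. Since $m\lesssim d$ and $\min(d,I)\le\sqrt{Id}$, the term $I$ can be dropped. Therefore
$$t^2k_U(4t)\lesssim t+\Lambda\sqrt{\alpha dR}.$$
By (4),
$$\mathbb E\|v_U\|^2\lesssim d\Lambda+\Lambda^2\sqrt{\alpha dR}.$$
Taking $\alpha=1$ gives $R\lesssim d\Lambda^4$. Taking $\alpha=\epsilon$ then gives $\mathbb E\|v_{H^c}\|^2\lesssim d\Lambda$. ∎

**Proof of Lemma 4.8.** Let $\delta=1/\Lambda$ and $\kappa_i^\delta=\gamma((a_i,b_i)\setminus[-\delta,\delta])$. Split the derivative of the clipping function into its parts inside and outside $[-\delta,\delta]$. The inside part integrates to a function whose range has length $O(\min(\delta,\kappa_i))$. Applying Poincaré to the outside part gives
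$$\omega_i\lesssim\delta\kappa_i+\kappa_i^\delta.$$
By Lemma 4.5, it suffices to prove $\sum_{i\notin H}\mathbb E\kappa_i^\delta\lesssim d/\Lambda$.

Run Algorithm 1 on $\bar v$ with $\rho=\Lambda^5$. Lemmas 4.1 and 4.7 give $I(\tilde v;\xi)\lesssim d\Lambda^{-6}$. Define
$$f(x)=\operatorname{sign}(x)(|x|-\delta)_+,\qquad w_i=f(\tilde v_i)\mathbf 1\{i\notin H\}.$$

For $i\notin H$, we have $\tilde v_i=\operatorname{clip}(\xi_i;a_i,b_i)+\zeta_i$, where $\zeta_i\sim\mathcal N(0,\rho^2h_i)$ is independent of $\xi$. Integration by parts and the symmetry of $\zeta_i$ give
$$\mathbb E[\xi_iw_i]=\Pr\big(a_i<\xi_i<b_i,\ |\xi_i+\zeta_i|>\delta\big)\ge\tfrac12\mathbb E\kappa_i^\delta.$$

The function $f$ is $1$-Lipschitz and $|f(x)|\le x^2/\delta$. Also $\sum_{i\notin H}h_i^2\le\epsilon d$. Hence
$$\mathbb E\|w\|^2\le2\,\mathbb E\|\bar v\|^2+6\rho^4\epsilon d/\delta^2\lesssim d\Lambda^4.$$
Finally, $w$ is a function of $\tilde v$. The transport inequality, applied conditionally on $\tilde v$, gives
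$$\mathbb E\langle\xi,w\rangle\le\sqrt{2I(\tilde v;\xi)\,\mathbb E\|w\|^2}\lesssim d/\Lambda.\qquad∎$$

## Appendix D. Agents with High Leverage and the Upper Bound

**Proof of Lemma 4.9.** By (1), $N_\eta(\xi)$ is convex in $\eta$, so $P_\eta$ is nonincreasing. The same formula gives $\|s_H\|^2/2\le P_\eta\le|H|/2$, where $s$ is the dual solution at $\eta$. Lemma 4.5 gives $\mathbb E\|s_H\|^2\ge|H|-2d$. This proves the first claim.

For any $s\in K$, we have $\langle s,\xi\rangle=\langle s,e\rangle$. Therefore
$$\langle s,\xi-z\rangle=\tfrac12\langle s,\xi\rangle+\langle s,e/2-z\rangle\le\tfrac12\langle s,\xi\rangle+\tfrac12N_0(\xi)-\|z\|_1.$$
Subtract $\eta\|s_H\|^2/2$ and maximize over $s$ to get
$$N_\eta(\xi-z)\le\tfrac12N_{2\eta}(\xi)+\tfrac12N_0(\xi)-\|z\|_1.$$
Rearranging gives the second claim. ∎

**Proof of Theorem 4.2.** Fix $\theta^*$ and $\sigma$. Let $v$ be the normalized error and $e=\xi-v$. By Lemma 4.7, it remains to bound $\mathbb E\|v_H\|^2$. For $t\in\mathcal T$, define
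$$z_i=t\operatorname{sign}(e_i)\mathbf 1\{i\in H,\ |e_i|>2t\},\qquad m_t=\mathbb E\|z\|_1.$$
Since $|H|\Pr(|\xi_1|>t)\lesssim1/d$, we have
$$t\,k_H(4t)-O(1)\le m_t\le t\,k_H(t)+O(1)\lesssim d.$$
By (4), it suffices to show $\sum_{t\in\mathcal T}tm_t\lesssim d\Lambda$.

The scales with $tm_t\le d$ contribute $O(d\Lambda)$. At any other scale, the expected support size $k=m_t/t$ is at least $d/t^2$. If $p_i=\Pr(z_i\ne0)$, the entropy of $z_i$ is at most $p_i\log(6/p_i)$. Subadditivity, Jensen's inequality and $t\ge\Lambda$ give
$$I(z;\xi)\le k\log(6|H|/k)\le k\log(6\Lambda^{18}t^2)\lesssim\frac{m_t\log t}{t}.\tag{6}$$

*Scales $t\le\Lambda^{20}$.* Using $v$ as a feasible point gives $N_0(\xi)-N_0(\xi-z)\ge\|z\|_1$. Apply Lemma 4.6(a) with $\eta=0$ and $u_0=1/t$. By (6) and $m_t\lesssim d$,
$$m_t\lesssim\frac dt+\frac{m_t\log t}{t}+\sqrt{\frac{m_td\log^2t}{t}}.$$
For large $d$, the middle term can be absorbed into the left side. So $tm_t\lesssim d\log^2t$. These scales contribute $O(d\log^3\Lambda)=O(d\Lambda)$.

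*Scales $t>\Lambda^{20}$.* Set $\eta=A\Lambda/t$, where $A$ is a constant chosen below. For large $d$ we have $2\eta\le\epsilon$. Put $\Delta_t=\mathbb E(P_\eta-P_{2\eta})\ge0$.

Apply Lemma 4.6(b) with $u_0=e^{-\Lambda}$. Together with Lemmas 4.8 and 4.9, (6), and $\log t\lesssim\Lambda$, it gives
$$
\begin{aligned}
m_t-\eta\Delta_t&\lesssim1+\frac{m_t\Lambda}{t}+\sqrt{\frac{m_t\Lambda}{t}\Big(m_t\Lambda+\frac{m_t}\eta+\frac d\Lambda\Big)}\\
&\le1+m_t\Big(\frac\Lambda t+\frac\Lambda{\sqrt t}+\frac1{\sqrt A}\Big)+\sqrt{\frac{m_td}{t}}.
\end{aligned}
$$
The implied constant does not depend on $A$. Choose $A$, and then $d$, large enough to absorb the middle term. We obtain
$$tm_t\lesssim\Lambda\Delta_t+t+d.$$
The values of $\eta$ form a geometric sequence with ratio two, so the $\Delta_t$ telescope. Lemma 4.9 gives $\sum_t\Delta_t\le d$. These scales therefore also contribute $O(d\Lambda)$. ∎

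## Appendix E. The Lower Bound

**Proof of Theorem 4.3.** For bounded $d$, take $X=I_d$. Assume from now on that $d$ is large. We build a design in which the noise selects one agent out of $d^{\Omega(1)}$ candidates and forces a residual of order $\sqrt{d\log d}$ on that agent.

*Construction.* Let $p$ be the largest multiple of four with $4^p\le d^{1/5}$. Set
$$k=3p/4,\qquad\delta=p^{-3},\qquad M=\lfloor d/(2p)\rfloor.$$
Let $\mathcal S$ contain one vector from each pair $\pm s$ of vectors in $\{0,\pm1\}^p$ with exactly $k$ nonzero entries. For $s\in\mathcal S$, let $\mathcal Q_s$ be the set of vectors in $\{0,\pm1\}^p$ whose support is the complement of the support of $s$. Write $\mathbf u_j$ and $\mathbf u_s$ for standard basis vectors.

Define a matrix $B$, with rows indexed by $[p]\cup\mathcal S$, from three types of columns:

1. $M$ copies of $(\mathbf u_j,0)$ for each $j\in[p]$;
2. $\big(\tfrac2k(s+(1-\delta)r),\ \mathbf u_s\big)$ for each $s\in\mathcal S$ and $r\in\mathcal Q_s$;
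3. $(0,\mathbf u_s)$ for each $s\in\mathcal S$.

The matrix has full row rank, and there are at most $4^p$ columns of each of types 2 and 3. Append zero columns until $\ker B$ has dimension $d$. Let the columns of $X$ be a basis of $\ker B$. Then $n=d+p+|\mathcal S|\le2d$.

Every $L_1$-ERM residual $e=\xi-v$ minimizes $\|e\|_1$ subject to $Be=B\xi$. Write $B\xi=(g,w)$, with $g\in\mathbb R^p$.

*A typical event.* We have $g=\sqrt M g^0+g^1$, where $g^0\sim\mathcal N(0,I_p)$ comes from the columns of type 1. All other columns have $\ell_1$ norm at most $4$, so $\mathbb E(\|g^1\|_1+\|w\|_1)\le8d^{1/5}$.

Let $|g|_{(j)}$ denote the $j$th largest absolute entry. With probability tending to one,
$$\|g^1\|_1+\|w\|_1\le d^{1/4},\qquad\tfrac14\le|g^0|_{(k+1)}\le|g^0|_{(k)}\le1,\qquad|g^0|_{(k)}-|g^0|_{(k+1)}\ge2\delta.$$
These follow, respectively, from Markov's inequality, the law of large numbers, and a union bound over pairs of coordinates. Since $d^{1/4}=o(\delta\sqrt M)$, on this event
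$$\sqrt M/5\le|g|_{(k+1)}\le(1-\delta)|g|_{(k)}.\tag{7}$$
Let $s^*$ be the sign pattern of the $k$ largest entries of $g$ in absolute value. By negating $\xi$ and $e$ if necessary, assume $s^*\in\mathcal S$.

*An upper bound on $\|e\|_1$.* Put $\lambda=|g|_{(k)}$. Consider the vector that equals $\lambda s^*$ on the support of $s^*$ and equals $g$ elsewhere. By (7), it is $\lambda$ times a convex combination of the vectors $s^*+(1-\delta)r$ with $r\in\mathcal Q_{s^*}$.

Represent this vector using columns of type 2, at cost $k\lambda/2$. Correct the rows in $\mathcal S$ using type 3, at cost at most $k\lambda/2+\|w\|_1$. Represent the rest of $g$ using type 1, at cost $\langle s^*,g\rangle-k\lambda$. Thus every minimizer satisfies
$$\|e\|_1\le\langle s^*,g\rangle+\|w\|_1.\tag{8}$$

*One residual is large.* Write $e_{s,r}$ and $e_s$ for the coordinates of types 2 and 3. Put
$$\alpha_s=\Big|\sum_re_{s,r}\Big|,\qquad\beta_s=\sum_r|e_{s,r}|,\qquad j_s=|\operatorname{supp}s^*\setminus\operatorname{supp}s|\le k/3.$$
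Let $\zeta_{\rm on}$ and $\zeta_{\rm off}$ be the $\ell_1$ mass of $e$ on columns of type 1 whose index lies inside and outside $\operatorname{supp}s^*$, respectively. The equation $Be=(g,w)$ gives $|e_s|\ge\alpha_s-|w_s|$, and
$$
\begin{aligned}
\|e\|_1&\ge\zeta_{\rm on}+\zeta_{\rm off}+\sum_s(\alpha_s+\beta_s)-\|w\|_1,\\
\langle s^*,g\rangle&\le\zeta_{\rm on}+\frac2k\sum_s\big(\alpha_s|\langle s^*,s\rangle|+(1-\delta)j_s\beta_s\big).
\end{aligned}
$$
Combining these with (8),
$$\zeta_{\rm off}+\sum_s\Gamma_s\le2\|w\|_1,\qquad\Gamma_s:=\alpha_s+\beta_s-\frac2k\big(\alpha_s|\langle s^*,s\rangle|+(1-\delta)j_s\beta_s\big).\tag{9}$$

We have $\Gamma_{s^*}=\beta_{s^*}-\alpha_{s^*}\ge0$. For $s\ne s^*$, we claim $\Gamma_s\ge2\delta\beta_s/k$.

- If $j_s\ge1$, then $|\langle s^*,s\rangle|\le k-j_s$. So $\Gamma_s\ge(\beta_s-\alpha_s)(1-2j_s/k)+2\delta j_s\beta_s/k$.
- If $j_s=0$, then $s\ne\pm s^*$ gives $|\langle s^*,s\rangle|\le k-2$. So $\Gamma_s\ge\beta_s-\alpha_s+4\alpha_s/k\ge4\beta_s/k$.

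Both cases imply the claim. Now take the row of $Be=(g,w)$ that attains $|g|_{(k+1)}$. By (7), the claim and (9),
$$\frac{\sqrt M}5\le\zeta_{\rm off}+\frac2k\sum_s\beta_s\le\frac2k\alpha_{s^*}+\frac{2\|w\|_1}{\delta}.$$
For large $d$, it follows that $|e_{s^*}|\ge\alpha_{s^*}-\|w\|_1\ge k\sqrt M/20$.

This holds for every minimizer, on an event of probability tending to one. Hence $\mathbb E\|e\|^2\gtrsim k^2M\gtrsim d\log d$. Since $n\le2d$,
$$\mathbb E\|v\|^2\ge\tfrac12\mathbb E\|e\|^2-n\gtrsim d\log d.\qquad∎$$
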